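\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\stp}{\stackrel{P}{\rightarrow}}
\newcommand{\std}{\stackrel{d}{\rightarrow}}
\newcommand{\stv}{\stackrel{v}{\rightarrow}}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title[Bootstrapping the extremogram]{A Short Proof of Consistency of the
Stationary Bootstrap for the Extremogram}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Davis, Mikosch and Cribben \cite{DMC} proved that the stationary bootstrap is
consistent for the frequency of an extreme event in a regularly varying time
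series, and for the ratios of such frequencies which make up the sample
extremogram. We give a short, self-contained proof of both results. Given the
block lengths, the bootstrap statistic is exactly a sum of independent centered
terms, and the growth condition of the theorem lets one bound each term by the
length of its block. No limit theorem for random sums and no third moment
inequality for mixing sequences is used. Two of the original hypotheses turn
out to be unnecessary.

\section{Introduction}

Large values of a financial time series tend to arrive in clusters. The
extremogram of Davis and Mikosch \cite{DM} describes this tendency lag by lag,
much as the autocorrelation function describes linear dependence. If $(X_t)$ is
strictly stationary with values in $\R^d$ and the sets $A,B$ stay away from the
origin, it is the limit
\[
\rho_{A,B}(h)=\lim_{x\to\infty}P(x^{-1}X_h\in B\mid x^{-1}X_0\in A)\,,
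\qquad h\ge0\,.
\]
Its natural estimator is a ratio of two statistics of the form
\begin{equation}\label{eq:Phat}
\wh P_m(C)=\frac mn\sum_{t=1}^n I_t(C)\,,\qquad
I_t(C)=I_{\{a_m^{-1}X_t\in C\}}\,,
\end{equation}
computed from lagged vectors of observations. The threshold $a_m$ is exceeded
about once in $m$ time units, where $m=m_n\to\infty$ and $m/n\to0$. Since the
asymptotic variance of \eqref{eq:Phat} is a series of unknown terms, Davis,
Mikosch and Cribben \cite{DMC} based their confidence bands on the stationary
bootstrap of Politis and Romano \cite{PR}, whose blocks have geometric lengths
with mean $1/p$. Their main result, Theorem~3.1 in \cite{DMC}, establishes
consistency of this procedure when $p\to0$ and $np^2/m\to\infty$.

The proof in \cite{DMC} adapts the one in \cite{PR}. It first obtains the limit
of the bootstrap variance with the help of results from \cite{DM}, and then
deals with three further difficulties:
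\begin{enumerate}
\item[(i)] The last block overshoots the sample size, and the excess must be
shown to be negligible.
\item[(ii)] The number of blocks is random. This is handled by a recentering,
a central limit theorem for that number and an Anscombe argument.
\item[(iii)] Lyapunov's condition involves third moments of block sums. These
are bounded by an inequality of Rio, under an extra assumption on the mixing
rate.
\end{enumerate}

The aim of this paper is to avoid all three. If one conditions on the block
lengths as well as on the data, (i) and (ii) do not arise: the block sums,
including the incomplete last one, are independent and exactly centered. As for
(iii), the condition $np^2/m\to\infty$ says that the mean block length $1/p$ is
of smaller order than the normalization $(n/m)^{1/2}$. A sum of $\ell$
indicators is at most $\ell$, and this trivial bound reduces third moments to
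second moments. What remains is one $L^1$ estimate for the conditional variance,
which serves both the bootstrap variance and the central limit theorem.

Several ingredients come from earlier work. Conditioning on the block lengths is
a known device; see Calhoun \cite{Cal}, who treats blocks of random and unequal
lengths for near epoch dependent arrays. That paper, like Gon\c{c}alves and
de~Jong \cite{GJ}, works under moment conditions, whereas our standardized
indicators have unbounded moments of every order greater than two. The splitting
of lags in Lemma~\ref{lem:mom} below follows \cite{DM}. The plan of bounding
sample autocovariances uniformly in the lag and summing against geometric
weights is that of \cite{DMC}. Cutting a centered fourfold product at one of its
gaps is standard; Mikosch and Zhao \cite[Lemma~3]{MZ} use it for extremal
indicators, in a paper which extends the stationary bootstrap to the integrated
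periodogram. A different resampling scheme for the extremogram, the multiplier
block bootstrap, is studied by Drees \cite{Dr}. No result of these papers is
assumed in our proofs.

Section~\ref{sec:rv} collects what is needed about regular variation. The
theorems are stated in Section~\ref{sec:bs} and proved in the Appendix.

\section{Background on Regular Variation}\label{sec:rv}

Write $\ov\R=[-\infty,\infty]$ and $\ov\R_0^d=\ov\R^d\setminus\{0\}$.
Throughout, $(X_t)_{t\in\Z}$ is strictly stationary, $\R^d$-valued and
{\em regularly varying}: for some $a_n\to\infty$ and non-null Radon measures
$\mu_h$ on $\ov\R_0^{dh}$, one has the vague convergence
\begin{equation}\label{eq:rv}
n\,P\big(a_n^{-1}(X_1,\ldots,X_h)\in\cdot\,\big)\stv\mu_h\,,\qquad h\ge1\,.
\end{equation}
Put $\mu=\mu_1$. We call a Borel set $C\subset\ov\R_0^d$ {\em admissible} if it
is bounded away from zero and $\mu(\partial C)=0$.

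Testing \eqref{eq:rv} against functions of a single $X_t$ shows that, away from
the origin, each of the corresponding marginals of $\mu_{h+1}$ equals $\mu$. A
boundary point of $C\times\ov\R^{d(h-1)}\times D$ has its first component in
$\partial C$ or its last in $\partial D$. For admissible $C,D$ this product is
therefore a $\mu_{h+1}$-continuity set, and
\begin{equation}\label{eq:tau}
m\,E[I_0(C)I_h(D)]\to\tau_h(C,D)=
\begin{cases}
\mu(C\cap D)\,,&h=0\,,\\
\mu_{h+1}(C\times\ov\R^{d(h-1)}\times D)\,,&h\ge1\,.
\end{cases}
\end{equation}
The limiting covariances and variances are\footnote{In \cite{DMC} the middle
factor in \eqref{eq:tau} is written with its origin removed. Under the
continuity assumption of Theorem~3.1 there, $C\times\{0\}\times C$ is part of a
null boundary, so $\sigma^2(C)$ is the same.}
\[
r_{C,D}=\tau_0(C,D)+\sum_{h=1}^\infty[\tau_h(C,D)+\tau_h(D,C)]\,,\qquad
\sigma^2(C)=r_{C,C}\,.
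\]
Under condition (M) below these series converge; see Lemma~\ref{lem:mom}.

\section{Bootstrapping the Sample Extremogram}\label{sec:bs}

\subsection{Stationary bootstrap}
Let $\langle t\rangle$ be the element of $\{1,\ldots,n\}$ congruent to $t$
modulo $n$. Take starting points $K_1,K_2,\ldots$ uniform on $\{1,\ldots,n\}$
and lengths $L_1,L_2,\ldots$ with $P(L_j=l)=p(1-p)^{l-1}$, $l\ge1$, all
independent of each other and of $(X_t)$. The $j$th block consists of the
observations with indices
$\langle K_j\rangle,\ldots,\langle K_j+L_j-1\rangle$. Laying the blocks end to
end and keeping $n$ terms gives $X_1^*,\ldots,X_n^*$. Substituting these in
\eqref{eq:Phat} defines $I_t^*(C)$ and $\wh P_m^*(C)$, simultaneously for all
$C$. The symbols $P^*$, $E^*$ and $\var^*$ indicate conditioning on $(X_t)$.

\subsection{Main results}
Let $\alpha_h$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over
$A\in\sigma(X_t,t\le0)$ and $B\in\sigma(X_t,t\ge h)$. We work under the
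dependence condition of \cite{DM}.
\begin{enumerate}
\item[(M)] The integers $m=m_n\to\infty$ and $r_n\to\infty$ satisfy $m/n\to0$,
$r_n/m\to0$, $m\sum_{h\ge r_n}\alpha_h\to0$ and, for every
$\epsilon>0$,\footnote{In the arXiv version of \cite{DMC} the sum in this
display is printed with upper limit $\infty$. The limit $r_n$, as in \cite{DM},
gives the weaker hypothesis.}
\[
\lim_{j\to\infty}\limsup_{n\to\infty}\;
m\sum_{h=j}^{r_n}P(|X_0|>\epsilon a_m,\,|X_h|>\epsilon a_m)=0\,.
\]
\end{enumerate}

\begin{theorem}\label{thm:1}
Let $(X_t)$ be strictly stationary and regularly varying, and suppose that
\begin{enumerate}
\item condition {\rm(M)} holds;
\item $p=p_n\to0$ and $np^2/m\to\infty$;
\item the set $C$ is admissible and $\sigma^2(C)>0$.
\end{enumerate}
Write $\wh P_m=\wh P_m(C)$ and $\wh P_m^*=\wh P_m^*(C)$. Then
\begin{gather}
E^*(\wh P_m^*)\stp\mu(C)\,,\label{eq:mean}\\
m s_n^2:=\var^*\big((n/m)^{1/2}\wh P_m^*\big)\stp\sigma^2(C)\,,\label{eq:var}\\
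P^*\big(|\wh P_m^*-\mu(C)|>\delta\big)\stp0\,,\qquad\delta>0\,,\label{eq:cons}
\end{gather}
and, with $\Phi$ the standard normal distribution function,
\begin{equation}\label{eq:clt}
\sup_x\Big|P^*\Big((n/m)^{1/2}(ms_n^2)^{-1/2}(\wh P_m^*-\wh P_m)\le x\Big)
-\Phi(x)\Big|\stp0\,.
\end{equation}
\end{theorem}

These are all the conclusions of Theorem~3.1 in \cite{DMC}. That theorem assumes
in addition that $\sum_h h\,\alpha_h<\infty$ and that
$(n/m)^{1/2}(\wh P_m-E\wh P_m)\std N(0,\sigma^2(C))$. The second of these
assumptions is still what makes \eqref{eq:clt} useful for confidence intervals,
but neither enters the proof.

Next we consider ratios. For sets $D_1,\ldots,D_k$ and $C$, put
\[
\rho_i=\frac{\mu(D_i)}{\mu(C)}\,,\qquad
\wh\rho_i=\frac{\wh P_m(D_i)}{\wh P_m(C)}\,,\qquad
\wh\rho_i^{\,*}=\frac{\wh P_m^*(D_i)}{\wh P_m^*(C)}\,.
\]
Here and in \eqref{eq:clt}, a fraction with denominator zero is read as zero.

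\begin{theorem}\label{thm:2}
Let $(X_t)$ be strictly stationary and regularly varying, and suppose that
conditions {\rm(1)} and {\rm(2)} of Theorem~\ref{thm:1} hold. If
$D_1,\ldots,D_k,C$ are admissible and $\mu(C)>0$, then
\begin{equation}\label{eq:rcons}
P^*\big(|\wh\rho_i^{\,*}-\rho_i|>\delta\big)\stp0\,,\qquad
\delta>0\,,\quad i=1,\ldots,k\,,
\end{equation}
and
\begin{equation}\label{eq:rclt}
P^*\big((n/m)^{1/2}(\wh\rho_i^{\,*}-\wh\rho_i)_{i=1,\ldots,k}\in A\big)
\stp\Phi_{0,\Sigma}(A)
\end{equation}
for every continuity set $A$ of the centered normal law $\Phi_{0,\Sigma}$ with
covariances
\[
\Sigma_{ij}=\mu(C)^{-2}\big(r_{D_i,D_j}-\rho_i\,r_{C,D_j}-\rho_j\,r_{D_i,C}
+\rho_i\rho_j\,r_{C,C}\big)\,.
\]
\end{theorem}

This is Theorem~3.2 of \cite{DMC} with the covariance matrix written out, again
without the extra mixing rate and without a central limit theorem for the
original estimators.

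\subsection{Application to the sample extremogram}
As in \cite{DMC}, one applies Theorem~\ref{thm:2} to the vectors
$Y_t=(X_t,\ldots,X_{t+k})$, which are resampled as units, and to the sets
$C=\{(x_0,\ldots,x_k):x_0\in A\}$ and
$D_i=\{(x_0,\ldots,x_k):x_0\in A,\,x_i\in B\}$, $i=0,\ldots,k$. Then
$\rho_i=\rho_{A,B}(i)$, and $\wh\rho_i$ is the sample extremogram at lag $i$
computed from $Y_1,\ldots,Y_n$.

\section{Appendix: Proofs}

In order to cover both theorems with one calculation, we fix finitely many
admissible sets $D_i$ and real numbers $z_i$ with $\sum_i|z_i|\le1$, and put
\[
I_t=\sum_i z_iI_t(D_i)\,,\qquad
W=(m/n)^{1/2}\sum_{t=1}^n(I_t^*-I_t)\,,\qquad
\sigma^2=\sum_{i,j}z_iz_j\,r_{D_i,D_j}\,,
\]
where $I_t^*$ is the same combination of the $I_t^*(D_i)$. For
Theorem~\ref{thm:1} only $I_t=I_t(C)$ is needed. Let
\[
\xi_t=I_t-EI_t\,,\qquad \ov\xi=n^{-1}\sum_{t=1}^n\xi_t\,,\qquad
\gamma(h)=E(\xi_0\xi_h)\,.
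\]
The values of $I_t$ lie in an interval of length one, so $|\xi_t|\le1$ and
$|\xi_t-\ov\xi|\le1$. By \eqref{eq:tau}, for each $h\in\Z$,
\begin{equation}\label{eq:g}
m\gamma(h)\to g(h):=\sum_{i,j}z_iz_j\,\tau_{|h|}(D_i,D_j)\,.
\end{equation}
All bounds below are meant for large $n$. The constant $c$ may change from line
to line but does not depend on $n$, on the lag or on the index set.

\subsection{Proof of Theorem~\ref{thm:1}}
Condition (M) is used only in the following lemma. The one fact about mixing
that we quote is the covariance inequality \cite[Theorem~17.2.1]{IL}: if $F$ is
a function of $(X_u)_{u\le t}$, $G$ is a function of $(X_u)_{u\ge t+s}$ and
$|F|,|G|\le1$, then $|\cov(F,G)|\le4\alpha_s$.

\begin{lemma}\label{lem:mom}
Under {\rm(M)} the $r_{D_i,D_j}$ are finite, $\sum_{h\in\Z}g(h)$ converges
absolutely to $\sigma^2$, and
\begin{gather}
\sum_{h\in\Z}|m\gamma(h)-g(h)|\to0\,,\label{eq:a}\\
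E\Big(\sum_{t\in T}\xi_t\Big)^2\le c\,|T|/m
\quad\text{for every finite }T\subset\Z\,,\label{eq:b}\\
\var\Big(\sum_{t=1}^n\xi_t\xi_{t+h}\Big)\le c\,n/m
\quad\text{for every }h\ge0\,.\label{eq:c}
\end{gather}
\end{lemma}

\begin{proof}
Choose $\epsilon>0$ such that all $D_i$ lie in $\{|x|>\epsilon\}$. Let
$J_t=I_{\{|X_t|>\epsilon a_m\}}$ and $q=EJ_0=O(1/m)$, so that
$|\xi_t|\le J_t+q$. Suppose that $s\ge0$, that $F$ is a function of
$(X_u)_{u\le t}$ with $|F|\le|\xi_t|$, and that $G$ is a function of
$(X_u)_{u\ge t+s}$ with $|G|\le|\xi_{t+s}|$. Then
\begin{equation}\label{eq:beta}
|\cov(F,G)|\le\beta_s:=
\begin{cases}
E(J_0J_s)+7q^2\,,&s\le r_n\,,\\
4\alpha_s\,,&s>r_n\,,
\end{cases}
\end{equation}
where the first case comes from $|\cov(F,G)|\le E|FG|+E|F|\,E|G|$. Since
$m\,r_nq^2\to0$, condition (M) gives
$\lim_j\limsup_n m\sum_{s\ge j}\beta_s=0$. Also $m\beta_s=O(1)$ for fixed $s$,
and hence $\sum_{s\ge0}\beta_s\le c/m$.

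As $\tau_h(D_i,D_j)\le\liminf_n m\beta_h$, the claims on summability follow from
Fatou's lemma. By \eqref{eq:beta}, $|\gamma(h)|\le\beta_{|h|}$. Thus the tails
of the series in \eqref{eq:a} are uniformly small, and \eqref{eq:g} yields
\eqref{eq:a}. The left side of \eqref{eq:b} is at most
$|T|\sum_h|\gamma(h)|\le c|T|/m$.

For \eqref{eq:c}, put $\kappa_s=\cov(\xi_0\xi_h,\xi_s\xi_{s+h})$. If $s\ge h$,
then $\kappa_s\le\beta_{s-h}$ by \eqref{eq:beta}. If $0\le s<h$, then, because
$E\xi_0=0$,
\[
\kappa_s=\cov(\xi_0,\,\xi_s\xi_h\xi_{s+h})-\gamma(h)^2\le\beta_s\,.
\]
So the variance in \eqref{eq:c} equals
$\sum_{|s|<n}(n-|s|)\kappa_{|s|}\le4n\sum_{s\ge0}\beta_s\le cn/m$.
\end{proof}

\begin{lemma}\label{lem:clt}
Under conditions {\rm(1)} and {\rm(2)} of Theorem~\ref{thm:1},
$\var^*(W)\stp\sigma^2$ and $E^*e^{\ii uW}\stp e^{-u^2\sigma^2/2}$ for every
real $u$.
\end{lemma}

\begin{proof}
Let $\ell_1,\ldots,\ell_N$ be the lengths of the blocks as they appear in the
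bootstrap sample, the last one being cut so that $\ell_1+\cdots+\ell_N=n$. Then
\[
W=\sum_{j=1}^N Z_j\,,\qquad
Z_j=(m/n)^{1/2}\sum_{t=0}^{\ell_j-1}\big(\xi_{\langle K_j+t\rangle}-\ov\xi\,\big)\,.
\]
Let $\G$ be the $\sigma$-field generated by $(X_t)$ and $(L_j)$. Given $\G$, the
$Z_j$ are independent, and they are centered because each
$\langle K_j+t\rangle$ is uniform on $\{1,\ldots,n\}$. We claim that
\begin{equation}\label{eq:goal}
V:=\sum_{j=1}^N E(Z_j^2\mid\G)\to\sigma^2\quad\text{and}\quad
\Lambda:=\sum_{j=1}^N E(|Z_j|^3\mid\G)\to0\quad\text{in }L^1\,.
\end{equation}

{\em The variance.} Expanding the squares gives $V=m\sum_{|h|<n}w_hC_n(|h|)$,
where
\[
C_n(h)=\frac1n\sum_{t=1}^n\xi_t\xi_{\langle t+h\rangle}-\ov\xi^{\,2}\,,\qquad
w_h=\frac1n\sum_{j=1}^N(\ell_j-|h|)_+\in[0,1]\,.
\]
The weights $w_h$ are independent of the data. The integer $nw_h$ counts the
pairs of positions $t,t+|h|$ lying in a common block, and a block ends after
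each position independently with probability $p$. Hence
\begin{equation}\label{eq:w}
Ew_h=(1-|h|/n)_+\,(1-p)^{|h|}\,.
\end{equation}
For $0\le h<n$, replacing $\langle t+h\rangle$ by $t+h$ in $C_n(h)$ changes $h$
of the products, each by at most $2\gamma(0)\le c/m$ in $L^1$. Applying
\eqref{eq:c} to the resulting sum and \eqref{eq:b} to $\ov\xi$, we obtain
\[
m\,E|C_n(h)-\gamma(h)|\le c\,\big[(m/n)^{1/2}+(h+1)/n\big]\,.
\]
Therefore
\begin{align*}
E|V-\sigma^2|\le{}&c\sum_{h\ge0}(1-p)^h\big[(m/n)^{1/2}+(h+1)/n\big]\\
&+\sum_{h\in\Z}|m\gamma(h)-g(h)|+\sum_{h\in\Z}(1-Ew_h)\,|g(h)|\,.
\end{align*}
The first sum equals $(m/(np^2))^{1/2}+1/(np^2)$, which tends to zero. The
second tends to zero by \eqref{eq:a}, and the third by \eqref{eq:w} and
dominated convergence, since $p\to0$.

{\em The third moments.} We have $|Z_j|\le(m/n)^{1/2}\ell_j$. Omitting the
centering $\ov\xi$ from $Z_j$ can only increase its second moment given $\G$.
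The $\ell_j\le n$ indices $\langle K_j+t\rangle$ are distinct and independent of
the data, so \eqref{eq:b} gives $E(Z_j^2\mid L_1,L_2,\ldots)\le c\,\ell_j/n$.
Thus, by \eqref{eq:w},
\[
E\Lambda\le c\,\Big(\frac mn\Big)^{1/2}E\Big(\frac1n\sum_{j=1}^N\ell_j^2\Big)
=c\,\Big(\frac mn\Big)^{1/2}\sum_{h\in\Z}Ew_h
\le 2c\,\Big(\frac m{np^2}\Big)^{1/2}\to0\,.
\]
This proves \eqref{eq:goal}.

{\em Conclusion.} Since $E(W\mid\G)=0$, we get $\var^*(W)=E^*V\to\sigma^2$ in
$L^1$. For the characteristic function we use the classical estimate behind
Lyapunov's theorem. If $Z$ is centered and $Z'$ is centered normal with the same
variance, then $E|Z'|^3\le2(EZ^2)^{3/2}\le2E|Z|^3$, and Taylor's formula gives
$|Ee^{\ii uZ}-Ee^{\ii uZ'}|\le|u|^3E|Z|^3$. Applied to each factor of
$E(e^{\ii uW}\mid\G)$, this yields
$|E(e^{\ii uW}\mid\G)-e^{-u^2V/2}|\le|u|^3\Lambda$. Hence
\[
E\big|E^*e^{\ii uW}-e^{-u^2\sigma^2/2}\big|
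\le|u|^3E\Lambda+u^2E|V-\sigma^2|\to0\,.\qedhere
\]
\end{proof}

Now take $I_t=I_t(C)$, so that $W=(n/m)^{1/2}(\wh P_m^*-\wh P_m)$. We have
$E^*\wh P_m^*=\wh P_m$, while $E\wh P_m\to\mu(C)$ by \eqref{eq:tau} and
$\var(\wh P_m)\le cm/n$ by \eqref{eq:b}. This gives \eqref{eq:mean}. Relation
\eqref{eq:var} is contained in Lemma~\ref{lem:clt}, and \eqref{eq:cons} follows
from these two by Chebyshev's inequality. So far $\sigma^2(C)>0$ has not been
used.

Every subsequence has a further one along which, almost surely, the limits in
Lemma~\ref{lem:clt} hold for all rational $u$. Along it the $P^*$-laws of $W$
are centered with bounded variances, hence tight. The rational $u$ identify
every limit point, so $W\std N(0,\sigma^2(C))$ under $P^*$. Dividing by
$(ms_n^2)^{1/2}\to\sigma(C)>0$ and using the continuity of $\Phi$, we see that
the supremum in \eqref{eq:clt} tends to zero almost surely along this
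subsequence. This proves \eqref{eq:clt}.\qed

\subsection{Proof of Theorem~\ref{thm:2}}
Put $D_{k+1}=C$, $W_i=(n/m)^{1/2}(\wh P_m^*(D_i)-\wh P_m(D_i))$ and
$R=(r_{D_i,D_j})_{i,j\le k+1}$. Since $u$ is arbitrary in Lemma~\ref{lem:clt},
the normalization $\sum_i|z_i|\le1$ is immaterial, and
\[
E^*\exp\Big(\ii\sum_i z_iW_i\Big)\stp\exp(-z'Rz/2)\,,\qquad z\in\R^{k+1}\,.
\]
Given any subsequence, pass to a further one along which this holds almost
surely for all rational $z$, together with \eqref{eq:mean} and \eqref{eq:var}
for each $D_i$. As above, almost surely $(W_1,\ldots,W_{k+1})\std N(0,R)$ under
$P^*$. Moreover, $\wh P_m(D_i)\to\mu(D_i)$, and $\wh P_m^*(D_i)\to\mu(D_i)$ in
$P^*$-probability. As $\mu(C)>0$, this gives \eqref{eq:rcons}. With
$P^*$-probability tending to one the denominators are positive, and then
\[
(n/m)^{1/2}(\wh\rho_i^{\,*}-\wh\rho_i)
=\frac{W_i-\wh\rho_i\,W_{k+1}}{\wh P_m^*(C)}\,,\qquad i=1,\ldots,k\,.
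\]
By Slutsky's theorem this vector converges in $P^*$-distribution to
$N(0,\Sigma)$, almost surely along the subsequence. Relation \eqref{eq:rclt}
follows.\qed

\end{document}
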